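# The Possible Rates of Bayesian Simple Regret in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Komiyama, Ariu, Kato and Qin obtained the rate $1/T$ for Bayesian simple regret in Bernoulli best arm identification under a continuity assumption on the prior. We ask what can replace this rate when the prior is singular. For every subanalytic prior supported in the open cube, we prove that the optimal regret is zero, exponentially small, or within constant factors of
$$T^{-\lambda}(\log T)^{\beta_1}(\log\log T)^{\beta_2}\cdots(\log_nT)^{\beta_n},$$
with rational $\lambda>1/2$ and rational $\beta_j\ge0$. Conversely, every such function with positive $\beta_j$ is the optimal rate of a semialgebraic prior on $3n+2$ arms. Priors specified by polynomial equations and inequalities can therefore force iterated logarithms of any depth on every algorithm.

## 1 Introduction

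There are $K\ge2$ arms, and arm $i$ returns independent $\mathrm{Bernoulli}(\mu_i)$ rewards. An algorithm draws $T$ rewards, choosing the arms adaptively, and then recommends an arm $J$. Write $\Delta_i(\mu)=\max_j\mu_j-\mu_i$. Under a prior $H$ on $\mu$, the optimal Bayesian simple regret is
$$R_H^*(T)=\inf\ \mathbb E_{\mu\sim H}\,\mathbb E_\mu[\Delta_J(\mu)].$$
The infimum is over all algorithms, including those that know $H$.

Komiyama et al. (2021) assume that each mean, and each pair of means, has a uniformly continuous conditional density given the others. Up to $o(1/T)$, they place $R_H^*(T)$ between $C_{\rm opt}/(4.8T)$ and $C_{\rm opt}/T$. Here $C_{\rm opt}$ is a weighted integral of the prior density over the ties for first place. Their two-stage exploration (TSE) algorithm approaches the upper bound without knowing $H$.

They single out a prior with the redundant parameter $\mu_3=1-\mu_1$ as lying outside their theory. So do priors with atoms, low-rank priors, and hierarchical priors whose scale can be close to zero. Their theory also gives no rate when $C_{\rm opt}=0$. This paper determines the form of the optimal rate for a class containing all these types of prior.

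We write $\log_j$ for the $j$-fold iterated logarithm. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $H$ and $K$. Statements involving $T$ concern large $T$.

### 1.1 Regularity condition

Start from the sets defined by polynomial inequalities and the graphs of real analytic functions restricted to compact cubes. The sets obtained from these by finite Boolean operations, products and coordinate projections are called (globally) *subanalytic*. If no analytic function is used, they are *semialgebraic*. A function has either property if its graph does. See van den Dries and Miller (1996) for the basic facts.

**Assumption 1 (Tame prior).** $H$ is the law of $\Phi(\xi)$, where $\xi\in\mathbb R^d$ has a density $\rho$, and both $\Phi$ and $\rho$ are subanalytic. The support of $H$ is contained in $(0,1)^K$.

We call $H$ semialgebraic if $\Phi$ and $\rho$ can be chosen semialgebraic.

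**Remark 1 (Scope).** The prior need not have a density. Assumption 1 allows finite mixtures, atoms, order constraints, and linear, logistic or low-rank models with truncated Gaussian parameters. It allows $\mu_3=1-\mu_1$ once the means are kept away from $0$ and $1$. Any prior bounded above and below by constant multiples of a tame prior has the same rate as that prior. Without some such assumption there need be no rate at all (Example 3).

### 1.2 Main results

Table 1 summarizes the results, omitting the cases of zero or exponentially small regret.

**Table 1.** Order of the optimal Bayesian simple regret.

| Prior | Order of $R_H^*(T)$ | Reference |
|---|---|---|
| Continuous conditional densities, $C_{\rm opt}>0$ | $1/T$ | Komiyama et al. (2021) |
| Tame | Always $T^{-\lambda}\prod_{j\le n}(\log_jT)^{\beta_j}$, with rational $\lambda>\frac12$, $\beta_j\ge0$ | Theorem 1 |
| Semialgebraic, $3n+2$ arms | Every such rate with all $\beta_j>0$ occurs | Theorem 5 |
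| Tame and exchangeable | Always $T^{-\lambda}(\log T)^m$, with $m$ an integer | Proposition 7 |
| Semialgebraic, two arms | $(\log\log T)/T$ occurs | Example 2 |

All these bounds match up to constant factors, and the lower bounds hold for every adaptive algorithm. The rates are attained by uniform exploration followed by a recommendation that uses the prior. Prior knowledge now matters: under one of the priors in Example 2 the optimum is of order $(\log T)/T$, while TSE incurs at least order $T^{-3/4}$.

### 1.3 Intuitive derivation of the rates

This subsection is informal. Gaps below $T^{-1/2}$ cannot be resolved. For a symmetric prior, the regret is therefore the gap-weighted mass of a thin neighborhood of the ties. Such volumes behave like a power of $T$ times an integer power of $\log T$.

Asymmetry introduces two further effects.

- Suppose one side of a tie is $\Omega$ times heavier than the other. The posterior overrules the data until the gap reaches $\sqrt{(\log\Omega)/T}$. Since $\Omega$ can be a power of $T$ or of $\log T$, this produces fractional powers of $\log T$ or of $\log\log T$.
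- The posterior regret is a minimum over arms. Balancing two terms in this minimum can concentrate the regret where some observable parameter $y_1$ is of order $\log T$. A third term can contain $\log y_1$, which pins a second parameter at $\log\log T$. Each additional term can add another level.

The main work is to show that nothing else can happen.

### 1.4 Related work

**Bayesian best arm identification.** Komiyama et al. (2021) is the closest work and is the simple-regret counterpart of Lai (1987). Kato (2025) studies the leading constant for regular priors. Atsidakou et al. (2022) and Nguyen et al. (2024) bound the Bayesian error probability for Gaussian and structured priors. In the fixed-confidence setting, arXiv:2612.24843 gives a sample-complexity lower bound for every prior. It obtains matching rates under a condition that the prior looks alike on both sides of a tie. Our new rates arise when that kind of symmetry fails. We know of no earlier classification of fixed-budget rates for singular priors.

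**Bayes risk of tests.** The threshold $\sqrt{(\log T)/T}$ for unbalanced hypotheses is classical (Rubin and Sethuraman, 1965; Johnson and Truax, 1974). The first effect above, and Example 2, are instances of that mechanism.

**Singular integrals.** Rates $T^{-\lambda}(\log T)^m$ with integer $m$ are familiar from singular learning theory (Watanabe, 2009) and from volumes of subanalytic families (Comte et al., 2000; Cluckers and Miller, 2011). Those results do not cover an integral of a minimum of integrals, and Theorem 5 shows that their conclusion fails for it. We use their main tool, the preparation theorem, together with an integration lemma for orders of magnitude. Kuhlmann (1994) studies the action of the logarithm on orders of magnitude abstractly, although we use none of his results.

## 2 Optimal Rate under a Tame Prior

### 2.1 Uniform exploration procedure

Draw every arm $\lfloor T/K\rfloor$ times and recommend an arm of largest posterior mean. To analyze this procedure, define
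$$\nu_i(d\mu)=\Delta_i(\mu)H(d\mu),\qquad m_i(z,r)=\nu_i\{\mu:|\mu-z|\le r\},$$
$$g_i(z,t)=\int e^{-t|\mu-z|^2}\nu_i(d\mu),\qquad \Psi(t)=\int_{[0,1]^K}\min_i g_i(z,t)\,dz.$$
The function $\Psi$ is nonincreasing and at most $1$. Let $Z=\bigcap_i\operatorname{supp}\nu_i$. This is the set of points near which no arm is almost surely optimal.

### 2.2 Regret analysis

**Theorem 1 (Classification of rates).** Under Assumption 1, exactly one of the following holds.

1. Some $\nu_i$ is zero, and $R_H^*(T)=0$.
2. No $\nu_i$ is zero, $Z=\emptyset$, and $R_H^*(T)=e^{-\Theta(T)}$.
3. $Z\ne\emptyset$, and there are $n\ge0$ and rationals $\lambda>1/2$ and $\beta_1,\dots,\beta_n\ge0$ such that
$$R_H^*(T)\asymp T^{-\lambda}\prod_{j=1}^n(\log_jT)^{\beta_j}.$$

In case 3, the procedure of Section 2.1 attains this order.

The proof uses a class of functions that is stable under both minima and integration. Put $\ell(u)=1+\max(0,\log u)$. An *expression* is a function of positive variables built from those variables and positive constants by products, rational powers, $\max$, $\min$ and $\ell$. For $\Lambda\ge1$ we have $\ell(\Lambda u)\le\ell(\Lambda)\ell(u)\le\Lambda\ell(u)$. By induction, every expression $E$ therefore has an exponent $N$ such that
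$$E(x)\le\Lambda^NE(x')\quad\text{whenever }\Lambda^{-1}\le x_k/x'_k\le\Lambda\text{ for all }k.\tag{1}$$

A *proper term* has the form
$$c\,x_1^{q_1}\cdots x_k^{q_k}\,\ell(E_1)^{b_1}\cdots\ell(E_m)^{b_m},$$
where $c>0$, the $E_j$ are arbitrary expressions, all exponents are rational, and $b_j\ge0$. A *proper expression* is a maximum of minima of finitely many proper terms.

A measurable function $F$ with values in $[0,\infty]$ is *log-tame* if its domain has a finite subanalytic partition on each part of which
$$F=0,\qquad F=\infty,\qquad\text{or}\qquad F\asymp E(s_1,\dots,s_k),$$
with $E$ a proper expression and the $s_j$ positive subanalytic functions.

Nonnegative subanalytic functions are log-tame. By the distributive laws, finite log-tame functions are closed under sums, products, minima, maxima, positive rational powers and subanalytic substitutions. They are also closed under $F\mapsto\log(1+F)$, because $\log(1+u)\asymp\min(u,\ell(u))$.

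The next three lemmas are proved in the appendix.

**Lemma 2 (Reduction to an integral).** For any prior with support in $(0,1)^K$, there is a constant $C$ such that
$$C^{-1}T^{K/2}\Psi(CT)\le R_H^*(T)\le C\,T^{K/2}\Psi(T/C).$$
The procedure of Section 2.1 satisfies the upper bound.

**Lemma 3 (Integration of log-tame functions).**

(a) If $F(x,y)$ is log-tame, with $y\in\mathbb R^d$, then so is $x\mapsto\int F(x,y)\,dy$.

(b) A positive, finite, log-tame function of one variable satisfies $F(t)\asymp t^q\prod_{j\le n}(\log_jt)^{\beta_j}$ for large $t$, with rational $q$ and rational $\beta_j\ge0$.

In particular, $m_i$ is log-tame under Assumption 1. It is the integral over $\xi$ of the subanalytic function $\Delta_i(\Phi(\xi))\rho(\xi)\mathbf 1\{|\Phi(\xi)-z|\le r\}$.

**Lemma 4 (Finitely many radii suffice).** Under Assumption 1, there are finitely many subanalytic functions $r_{ij}(z,t)\ge t^{-1/2}$ such that
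$$g_i(z,t)\lesssim\max_j\ m_i(z,r_{ij})\,e^{-tr_{ij}^2/32}\qquad(z\in[0,1]^K,\ t\ge1).$$

**Proof of Theorem 1.** Case 1 is immediate. In case 2, compactness gives $r>0$ such that every $z\in[0,1]^K$ is at distance at least $r$ from some $\operatorname{supp}\nu_i$. Hence $e^{-Kt}\lesssim\Psi(t)\le e^{-r^2t}$, and Lemma 2 applies.

For case 3, fix $z_0\in Z$. Each $m_i(z_0,r)$ is positive for all $r>0$, so by Lemma 3(b) it is at least a power of $r$ for small $r$. Also $g_i(z,t)\ge e^{-4}m_i(z_0,t^{-1/2})$ when $|z-z_0|\le t^{-1/2}$. Thus $\Psi(t)\gtrsim t^{-a_0}$ for some $a_0>0$. Fix an integer $N>a_0+1$.

*Step 1: a log-tame substitute for $\Psi$.* For $\tau>0$ define
$$\chi_i(z,t,\tau)=\max_j\frac{\log\big(1+m_i(z,r_{ij})/\tau\big)}{t\,r_{ij}^2},$$
$$\Psi_N(t)=\int_{[0,1]^K}\int_0^\infty\min(1,\chi_1,\dots,\chi_K)^N\,d\tau\,dz.$$
By Lemma 3(a), $\Psi_N$ is log-tame.

Suppose $g_i(z,t)\ge\tau$. Lemma 4 gives a $j$ with $m_i(z,r_{ij})/\tau\gtrsim e^{v/32}$, where $v=tr_{ij}^2\ge1$. Hence $\chi_i\gtrsim1$. Integrating over $\tau\le\min_ig_i$ gives $\Psi\lesssim\Psi_N$.

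Conversely, suppose $\chi_i\ge\eta$ with $0<\eta\le1$. For some $j$, with $v$ as before,
$$m_i(z,r_{ij})/\tau\ge e^{\eta v}-1\ge\tfrac\eta2e^{\eta v}.$$
Then $g_i(z,\eta t)\ge m_i(z,r_{ij})e^{-\eta v}\ge\eta\tau/2$. So the set of $(z,\tau)$ with $\min_i\chi_i\ge\eta$ has measure at most $2\Psi(\eta t)/\eta$. Integrating against $N\eta^{N-1}d\eta$, we obtain
$$\Psi(t)\ \lesssim\ \Psi_N(t)\ \le\ 2N\,t^{1-N}\int_0^ts^{N-2}\Psi(s)\,ds.\tag{2}$$

*Step 2: returning to $\Psi$.* By (2) and Lemma 3(b),
$$\Psi_N(t)\asymp M(t):=t^{-a}\prod_j(\log_jt)^{\beta_j},$$
with rational exponents, $\beta_j\ge0$ and $a\le a_0<N-1$.

Split the integral in (2) at $\eta t$ for a fixed $\eta\in(0,1)$. Use $\Psi\lesssim M$ on the lower part, apart from a bounded initial interval, and monotonicity on the upper part. This gives
$$M(t)\le C\eta^{N-1}M(\eta t)+C\Psi(\eta t)$$
for large $t$, with $C$ independent of $\eta$. Now $M(\eta t)/M(t)\to\eta^{-a}$. For a small fixed $\eta$, the first term is therefore eventually at most $M(t)/2$. It follows that $\Psi\asymp M$, and Lemma 2 gives $R_H^*(T)\asymp T^{K/2}M(T)$.

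*Step 3: the exponent.* By Hoeffding's inequality, recommending the best empirical mean after uniform exploration shows that
$$R_H^*(T)\le D_H(\lfloor T/K\rfloor),\qquad D_H(t):=\sum_i\int\Delta_ie^{-t\Delta_i^2}\,dH.\tag{3}$$
Dominated convergence gives $D_H(t)=o(t^{-1/2})$. Since all $\beta_j\ge0$, this forces $\lambda=a-K/2>1/2$. ∎

## 3 Lower Bounds with Iterated Logarithms

### 3.1 Lower bound

**Theorem 5 (Every depth occurs).** Let $n\ge0$, and let $\lambda>1/2$ and $\beta_1,\dots,\beta_n>0$ be rational. There is a semialgebraic prior on $3n+2$ arms, satisfying Assumption 1 and having a unique best arm almost surely, such that
$$R_H^*(T)\asymp T^{-\lambda}\prod_{j=1}^n(\log_jT)^{\beta_j}.$$

We use a standard inequality, proved in Appendix B.

**Lemma 6 (Change of measure).** Let $\mu,\mu'\in[\delta,1-\delta]^K$. For any algorithm with budget $T$ and any event $\mathcal A$ of its run,
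$$\mathbb P_{\mu'}(\mathcal A)\ge\mathbb P_\mu(\mathcal A)^2\exp\left(-\frac{T\|\mu-\mu'\|_\infty^2}{\delta(1-\delta)}\right).$$

**Proof of Theorem 5.** Put $\gamma=2\lambda-1$, $\bar\beta=\sum_j\beta_j$ and $L_j=\log_jT$. Choose integers $N>2\bar\beta$ and $A>4\lambda$, and a rational $\eta>0$ with $\eta\bar\beta<\gamma$ and $4\eta\lambda<1$.

*The prior.* There are $M=2n+2$ *contenders*, numbered $1,\dots,M$ and grouped into pairs $0,\dots,n$. Let $i(a)$ be the pair containing contender $a$. The remaining $n$ arms are *signals*.

The latent variables are a contender $a$, a gap $u\in(0,1/8)$, and $y\in[1,u^{-\eta}]^n$. Write $y_0=1/u$ and
$$\omega_0=1,\qquad\omega_i=\big(\ell(y_{i-1})/y_i\big)^N\quad(1\le i\le n).$$
The law of $(a,u,y)$ is proportional to
$$\omega_{i(a)}\ u^\gamma\,\frac{du}u\ \prod_{j=1}^ny_j^{\beta_j}\frac{dy_j}{y_j}.$$
The total mass is finite, since $\eta\bar\beta<\gamma$ and $\omega_i\le\ell(1/u)^N$. The means are as follows:

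- contender $a$ has mean $\frac12-u$;
- each other contender $b$ has mean $\frac12-\frac{b\,u^A}{2M}$;
- signal $j$ has mean $\frac18+\frac1{8y_j}$.

The best arm is unique and is determined by $a$. Recommending $a$ costs between $u/2$ and $u$. Any other contender costs at most $u^A$, and a signal costs at least $u$.

For $y\ge1$ we have $\ell(y)=\int_{1/e}^ydv/v$. The factor $\ell(y_{i-1})^N$ can therefore be produced by $N$ extra latent variables with a semialgebraic density. So the prior is semialgebraic.

*Lower bound.* Restrict attention to $u\in[T^{-1/2},2T^{-1/2}]$ and $y_j\in[L_j,2L_j]$. Here every $\omega_i\asymp1$, so all values of $a$ have comparable density. For each $a$, this box has mass of order $T^{-\gamma/2}\prod_jL_j^{\beta_j}$.

Fix $(u,y)$ in the box and any algorithm. Consider the reference instance with the same signals and all contenders at $1/2$. For some $a$, the event that $J$ is $a$ or a signal has probability at least $1/M$ in this instance. By Lemma 6, the event has probability $\gtrsim1$ in the instance $(a,u,y)$, where it costs at least $u/2$. Integrating over the box gives
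$$R_H^*(T)\gtrsim T^{-(1+\gamma)/2}\prod_jL_j^{\beta_j}=T^{-\lambda}\prod_jL_j^{\beta_j}.$$

*Upper bound.* Sample the arms uniformly. Let $\tilde\omega_i(y)$ denote $\omega_i$ with $y_0$ replaced by $T$. Recommend as follows.

1. If the lowest empirical mean among the contenders is below $\frac12-T^{-1/4}$, take that contender to be $a$ and recommend the corresponding best arm.
2. Otherwise, estimate each $y_j$ by inverting the formula for its signal mean. Choose the pair $\hat\imath$ minimizing $\tilde\omega_i(\hat y)$, and recommend its empirically better member. If some inversion has no positive solution, use pair $0$.

With probability $1-O(e^{-cT^{1/3}})$, all empirical means are within $T^{-1/3}$ of the true means. We work on this event.

If rule 1 is used, then $u\ge T^{-1/4}/2$, so $a$ is identified correctly and there is no loss. If rule 2 is used, then $u\le2T^{-1/4}$. Contenders other than $a$ then cost $O(T^{-A/4})=o(T^{-\lambda})$. If $u<T^{-1/(4\eta)}$, every contender costs $o(T^{-\lambda})$.

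It remains to bound the cost of recommending $a$ under rule 2 when $u\ge T^{-1/(4\eta)}$. In this range $y_j\le T^{1/4}$, so $\hat y_j$ is within a factor of two of $y_j$. Also $\ell(1/u)\lesssim\ell(T)$. Hence $\hat\imath=i(a)$ is possible only if
$$\omega_{i(a)}\lesssim\min_i\tilde\omega_i(y).$$
Moreover, $a$ beats its partner with probability at most $e^{-cTu^2}$. The remaining regret is thus at most a constant times
$$\int_0^\infty u^{\gamma}e^{-cTu^2}\,du\ \cdot\int_{[1,\infty)^n}\min_i\tilde\omega_i(y)\prod_jy_j^{\beta_j}\frac{dy_j}{y_j}.$$

The first integral is of order $T^{-\lambda}$. For the second, write $\min_i\tilde\omega_i=\Lambda^{-N}$ with $\Lambda\ge1$. Then $y_1\le\Lambda\ell(T)$ and $y_j\le\Lambda\ell(y_{j-1})$ for $j\ge2$. Induction gives $y_j\lesssim\Lambda^2L_j$.

Since each $\beta_j>0$, the shell $2^k\le\Lambda<2^{k+1}$ contributes $\lesssim2^{-k(N-2\bar\beta)}\prod_jL_j^{\beta_j}$. Summing over $k\ge0$ finishes the proof. ∎

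### 3.2 The role of symmetry

The lower bound of Komiyama et al. (2021) exchanges the means of two arms. When the prior permits such exchanges, their idea rules out all the new rates.

**Proposition 7 (Exchangeable priors).** Let $H$ be exchangeable, with support in $(0,1)^K$. Then, with $D_H$ as in (3),
$$D_H(CT)\lesssim R_H^*(T)\le D_H(\lfloor T/K\rfloor).$$
If $H$ is also tame and $Z\neq\emptyset$, then $R_H^*(T)\asymp T^{-\lambda}(\log T)^m$ for an integer $m\ge0$. The exponents are determined by
$$F(r):=\sum_i\int_{\Delta_i\le r}\Delta_i\,dH\asymp r^{2\lambda}\log^m(1/r)\qquad(r\to0).$$

**Proof.** The upper bound is (3). Fix $\mu$, an arm $i$ and an algorithm. Some arm $a$ is recommended with probability at least $1/K$. If $\Delta_a\ge\Delta_i$, the regret at $\mu$ is at least $\Delta_i/K$.

Otherwise, exchange $\mu_a$ and $\mu_i$. This moves each mean by at most $\Delta_i$. By Lemma 6, the regret in the new instance is at least $K^{-2}\Delta_ie^{-CT\Delta_i^2}$. Averaging over permutations and then over $H$ proves the lower bound.

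Now let $H$ be tame with $Z\neq\emptyset$. Then $F(r)>0$ for all $r>0$, since otherwise $D_H$ would decay exponentially, contrary to Theorem 1. A finite parametric integral of a subanalytic function is a polynomial in subanalytic functions and logarithms of positive subanalytic functions (Cluckers and Miller, 2011). Puiseux expansion thus gives the stated form of $F$. Finally, $D_H(t)=\int e^{-tr^2}dF(r)\asymp t^{-\lambda}(\log t)^m$. ∎

**Example 1 (Hierarchical prior).** Let $\mu_i=\frac12+\sigma\xi_i$, where $\sigma\sim\mathrm{Unif}(0,\frac14)$ and $\xi_i\sim\mathrm{Unif}(-1,1)$ are independent. Positive gaps have density of order $\log(1/r)$ near zero. Hence $R_H^*(T)\asymp(\log T)/T$ for every fixed $K\ge2$.

### 3.3 Towards a complete list

Theorems 1 and 5 agree except on one point. We do not determine which exponent sequences with a zero followed by a positive entry can occur. Some do, as Example 2 has $(\beta_1,\beta_2)=(0,1)$. We also do not determine the fewest arms needed for a given depth.

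## 4 Conclusion and Discussion

For tame priors, the optimal Bayesian simple regret always has a definite rate. Unless it is zero or exponentially small, this rate is a power of $T$ times nonnegative powers of iterated logarithms, and no bound on their depth holds for all $K$. The rate $1/T$ is the member of this family selected by a continuous density that is positive on the ties.

Our results concern orders, with $K$ and $H$ fixed. They do not identify leading constants, which is where adaptive sampling can help. The restriction to the open cube provides the Gaussian bounds on binomial probabilities used in Lemma 2. Priors that reach the boundary would need a separate analysis of the Poisson regime.

## Appendix A: Supplemental Examples

**Example 2 (Unbalanced ties).** Let $\mu_1=\frac12+u$ and $\mu_2=\frac12$, and let $\xi_1,\xi_2$ be independent and uniform on $(0,1)$. With probability $1/2$, set $u=-\xi_1/4$. Otherwise set $u=\xi_1\xi_2/4$ for the first prior, or $u=\xi_1^2/4$ for the second. The optimal rates are
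$$\frac{\log\log T}{T}\qquad\text{and}\qquad\frac{\log T}{T},$$
respectively.

*Proof.* Just above zero, $u$ has density of order $\omega(u)=\log(1/u)$ or $\omega(u)=u^{-1/2}$. Put $\Omega=\omega(T^{-1/2})$ and $s=\sqrt{(\log\Omega)/T}$. We show that $R_H^*(T)\asymp s^2$.

For the upper bound, draw arm 1 in every round, and recommend arm 2 exactly when $\hat\mu_1\le\frac12-s$. By Hoeffding's inequality, negative $u$ contribute $O(s^2)$. Positive $u$ contribute at most a constant times
$$\Omega^{-2}\int_0^{1/4} u\,\omega(u)e^{-2Tu^2}du\lesssim1/T.$$

For the lower bound, fix a small constant $\kappa>0$. If $\mathbb P(J=1)\ge\frac12$ for all $u\in[-2\kappa s,-\kappa s]$, the regret is $\gtrsim s^2$. Otherwise, Lemma 6 gives $\mathbb P(J=2)\gtrsim\Omega^{-1/2}$ for all $u\in[T^{-1/2},2T^{-1/2}]$. The regret is then $\gtrsim\Omega^{1/2}/T\gtrsim s^2$. ∎

An algorithm that treats the arms symmetrically has the same regret under $H$ as under its symmetrization. By Proposition 7, it incurs at least order $\Omega/T$, which is $(\log T)/T$ or $T^{-3/4}$. This applies to TSE with random tie-breaking.

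**Example 3 (No rate without tameness).** Let $\mu$ be a random permutation of $(\frac12,\frac12-u_k)$, where $u_k=2^{-k!}$, $k\ge2$, has probability proportional to $u_k$. By Proposition 7, $R_H^*(T)\gtrsim1/T$ along $T=u_k^{-2}$. Along $T=u_k^{-3}$ it is $O(e^{-cT^{1/3}}+u_{k+1}^2)$, which is smaller than every power of $1/T$.

## Appendix B: General Lemmas

We use the following form of the preparation theorem. It combines Lion and Rolin (1997), or Theorem 2.1 of van den Dries and Speissegger (2002), with cell decomposition.

**Proposition 8 (Preparation).** Let $s_1,\dots,s_k$ be positive subanalytic functions on a subanalytic set $X\subset\mathbb R^m\times\mathbb R$. Then $X$ is a finite disjoint union of subanalytic graphs over $x$ and subanalytic bands
$$\{(x,y):x\in B,\ \alpha(x)<y<\alpha'(x)\},$$
possibly with infinite endpoints, such that on each band
$$s_j(x,y)\asymp a_j(x)\,|y-\theta(x)|^{q_j}.$$
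Here the $q_j$ are rational, the functions $a_j>0$ and $\theta$ are subanalytic, and $y-\theta(x)$ has constant nonzero sign on the band.

**Proof of Lemma 2.** Choose $\delta>0$ with $\operatorname{supp}H\subset[\delta,1-\delta]^K$. The Bayes risk from $n$ rewards of every arm, with success counts $S$, is
$$B(n)=\sum_{k\in\{0,\dots,n\}^K}\min_i\int\mathbb P_\mu(S=k)\,\nu_i(d\mu).$$
Any algorithm can be simulated from $T$ rewards of every arm. Hence $B(T)\le R_H^*(T)\le B(\lfloor T/K\rfloor)$.

For one arm with mean $p\in[\delta,1-\delta]$, Stirling's formula gives
$$\mathbb P(S=k)\asymp\big(1+k(n-k)/n\big)^{-1/2}e^{-n\,\mathrm{kl}(k/n,\,p)},$$
where $2(k/n-p)^2\le\mathrm{kl}(k/n,p)\le(k/n-p)^2/(\delta(1-\delta))$. If $k/n\in[\delta/2,1-\delta/2]$, the prefactor is of order $n^{-1/2}$. Otherwise it lies between $(2n)^{-1/2}$ and $1$, and $e^{-n(k/n-p)^2}\lesssim n^{-1/2}$.

Multiplying over the arms, we obtain
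$$n^{-K/2}e^{-Cn|z-\mu|^2}\lesssim\mathbb P_\mu(S=k)\lesssim n^{-K/2}e^{-cn|z-\mu|^2}$$
at $z=k/n$. After a change of $c$ and $C$, this holds for all $z$ in the cube $\prod_i[\frac{k_i}{n+1},\frac{k_i+1}{n+1}]$, which contains $k/n$. These cubes tile $[0,1]^K$. Therefore $n^{K/2}\Psi(Cn)\lesssim B(n)\lesssim n^{K/2}\Psi(cn)$. ∎

**Proof of Lemma 6.** Let $L=d\mathbb P_\mu/d\mathbb P_{\mu'}$. By Cauchy–Schwarz, $\mathbb P_\mu(\mathcal A)^2\le\mathbb P_{\mu'}(\mathcal A)\,\mathbb E_{\mu'}[L^2]$. A draw of arm $i$ multiplies the conditional second moment of the likelihood ratio by $1+(\mu_i-\mu_i')^2/(\mu_i'(1-\mu_i'))$. Apply this bound in each of the $T$ rounds. ∎

## Appendix C: Lemmas for Integration

Here $x$ is a vector of positive parameters and $y>0$. All constants are uniform in $(x,y)$, and we usually omit $x$ from the notation.

### C.1 Slow functions

Call $w$ *slow* if, up to constant factors, it is an expression in $x$ and finitely many *corner logarithms* $\ell(y/p_j)$ and $\ell(p_j/y)$. The *corners* $p_j$ are expressions in $x$, and we always include at least one. Applying (1) to the corner logarithms gives
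$$w(y)\lesssim\big(1+|\log(y/y')|\big)^Nw(y')\quad\text{for all }y,y',\tag{4}$$
$$w(y)\asymp w(y')\quad\text{if }|\log(y/y')|\le\tfrac12\min_j|\log(y'/p_j)|.\tag{5}$$

**Lemma 9 (Crossing point).** Let $w$ be slow and let $q\ne0$ be rational. There is an expression $p$ in $x$ such that $y^qw(y)$ lies, up to constant factors, between $(y/p)^{q/2}$ and $(y/p)^{2q}$.

We call $p$ the *crossing point* of $y^qw$.

**Proof.** Taking the power $1/q$ and renaming $w$, we may consider $h(y)=y/w(y)$. We may also take $w$ equal to its defining expression, so that it is continuous. By (4), there is a $y^*$ with $w(y^*)=y^*$, and $h(y)$ lies between $(y/y^*)^{1/2}$ and $(y/y^*)^2$ up to constants. It remains to find an expression comparable to $y^*$.

Let $p_j$ be the corner nearest to $y^*$ on the logarithmic scale, and put $D=|\log(y^*/p_j)|$. By (4),
$$|\log(w(p_j)/y^*)|\le C+N\log(1+D).$$
If $D$ exceeds a constant, this is at most $D/2$, and (5) gives $w(w(p_j))\asymp y^*$. For bounded $D$, (4) gives the same conclusion. Thus, for each $x$, one of the expressions $c_j=w(w(p_j))$ is comparable to $y^*$.

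The bounds on $h$ show that
$$\frac{y}{\max\{h(y)^{1/2},h(y)^2\}}\lesssim y^*$$
for every $y$, with both sides comparable when $y\asymp y^*$. The maximum of the left side over $y\in\{c_j\}$ is the required expression. ∎

**Lemma 10 (Normal form).** Let $E$ be an expression in $(x,y)$. Up to constant factors, $\ell(E)$ is a maximum of minima of corner logarithms and of functions $\ell(w)$ with $w$ slow. In particular, $\ell(E)$ is slow.

**Proof.** We show by induction that $E$ is comparable to a maximum of minima of terms $y^qw$ with $w$ slow. Products, rational powers, maxima and minima preserve this form by the distributive laws.

The function $\ell$ commutes with maxima and minima, so it remains to treat $\ell(y^qw)$. For $q=0$, this is $\ell(w)$. For $q\ne0$, Lemma 9 makes it comparable to $\ell(y/p)$ or $\ell(p/y)$. This completes the induction and proves the stated form. ∎

### C.2 Integration in one variable

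**Lemma 11.** Let $f$ be a proper expression in $(x,y)$. Then $\int_0^\infty f\,dy/y$ is either infinite for every $x$ or comparable to a proper expression in $x$.

**Proof.** A finite maximum is comparable to the corresponding sum. We may therefore assume $f=\min_kt_k$, where $t_k=y^{q_k}w_k(y)$ and $w_k$ is a proper term in which $y$ occurs only inside $\ell$. Each $w_k$ is slow by Lemma 10.

Since $\ell\ge1$, the integral diverges unless some $q_k$ is positive and some is negative. Assume both signs occur. Let $f_+$, $f_-$ and $f_0$ be the minima of the terms with $q_k>0$, $q_k<0$ and $q_k=0$. By (4), up to constants, $f_+$ increases and $f_-$ decreases at least as fast as a fixed power of $y$.

*Step 1: the peak.* Choose $c$ with $f_+(c)=f_-(c)$, and call this common value $V$. The growth bounds and (1) give
$$\int_0^\infty\min(f_+,f_-)\,\frac{dy}y\asymp V.$$
For $q_k>0>q_{k'}$, let $p$ be the crossing point of $t_k/t_{k'}$. Choose $\vartheta\in(0,1)$ with $\vartheta q_k+(1-\vartheta)q_{k'}=0$. Then
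$$t_k(p)\asymp t_{k'}(p)\asymp V_{kk'}:=w_k(p)^\vartheta w_{k'}(p)^{1-\vartheta},$$
and $V_{kk'}$ is a proper term in $x$.

We have $\min(t_k,t_{k'})\lesssim V_{kk'}$ everywhere, so $V\lesssim V_{kk'}$. For a pair attaining the two minima at $c$, we have $p\asymp c$ and hence $V\asymp V_{kk'}$. Thus $V\asymp\min_{k,k'}V_{kk'}$, a proper expression. If no $q_k$ is zero, we are done.

*Step 2: the plateau.* Let $a$ be the largest crossing point of $t_k/f_0$ over $q_k>0$, and let $b$ be the smallest over $q_k<0$. Both are expressions in $x$. By Lemma 9:

- $f_+\lesssim f_0$ on $(0,a]$, and $f_+\gtrsim f_0$ on $[a,\infty)$;
- $f_-\gtrsim f_0$ on $(0,b]$, and $f_-\lesssim f_0$ on $[b,\infty)$.

Put $b'=2\max(a,b)$ and $W=\int_a^{b'}f_0\,dy/y$. We claim that
$$\int_0^\infty f\,\frac{dy}y\asymp\min(V,W).\tag{6}$$
The integral is $\lesssim V$ by Step 1. Bounding $f$ by $f_+$, $f_0$ and $f_-$ on the three successive ranges shows that it is also $\lesssim f_0(a)+W+f_0(b')\lesssim W$.

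For the reverse inequality, if $a\le b$ then $f\asymp f_0$ on $[a,b']$, so the integral is $\gtrsim W$. If $a>b$, then $f\asymp\min(f_+,f_-)$ everywhere, so the integral is $\gtrsim V$. This proves (6).

*Step 3: evaluating $W$.* Apply Lemma 10 to the logarithms in $f_0$. Clip all the resulting corners to $[a,b']$, add the two endpoints, and sort them as $a=c_0\le\dots\le c_m=b'$. Clipping and sorting use only maxima and minima, so each $c_j$ is an expression. We claim that
$$W\asymp\max_j\ \ell(c_j/c_{j-1})\,f_0\big(\sqrt{c_{j-1}c_j}\big).\tag{7}$$

Fix $j$, and put $D=\log(c_j/c_{j-1})$ and $c=\sqrt{c_{j-1}c_j}$. No corner lies in $(c_{j-1},c_j)$. By (5), $f_0(y)\asymp f_0(c)$ when $|\log(y/c)|\le D/4$, so $W\gtrsim Df_0(c)$. Also $W\gtrsim f_0(c)$, by (1) and $b'\ge2a$. This gives the lower bound in (7).

For the upper bound, let $y\in(c_{j-1},c_j)$ be at logarithmic distance $s\le D/2$ from the nearer endpoint. Each corner logarithm at $y$ is between $s/D$ and $2$ times its value at $c$. Each slow function $w$ in the normal forms therefore satisfies $w(y)\lesssim(D/s)^Nw(c)$, and so
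$$\ell(w(y))\lesssim\ell(D/s)\,\ell(w(c)).$$
The logarithms enter $f_0$ with nonnegative exponents. Lemma 10 thus gives $f_0(y)\lesssim\ell(D/s)^{N'}f_0(c)$ for some $N'$. Since $\int_0^{D/2}\ell(D/s)^{N'}ds\lesssim D$, the upper bound follows.

The right side of (7) is proper, because $y$ occurs in $f_0$ only inside $\ell$. Together with (6), this proves the lemma. ∎

### C.3 Proof of Lemma 3

(a) By Tonelli's theorem it suffices to integrate one variable. Apply Proposition 8 to each part of the partition for $F$. Graphs contribute nothing to the integral. Bands on which $F$ is $0$ or $\infty$ contribute $0$ or $\infty$.

On any other band, substitute $u=|y-\theta(x)|$. The contribution is comparable to $\int_a^bf\,du/u$, where $f$ is a proper expression in $u$ and the functions $a_j(x)$. The limits satisfy $0\le a(x)<b(x)\le\infty$ and are subanalytic where finite. Subdivide the base so that each of the conditions $a=0$, $b=\infty$ and $b<2a$ holds everywhere or nowhere.

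If $b<2a$, then (1) makes the integral comparable to $(b-a)f(a)/a$, which is log-tame. Otherwise, for large $N$, (1) makes it comparable to
$$\int_0^\infty f\cdot\min\{1,(u/a)^N,(b/u)^N\}\,\frac{du}u.$$
Here the entry involving $a$ is omitted if $a=0$, and the entry involving $b$ is omitted if $b=\infty$. Lemma 11 applies to this integral. Summing the finitely many contributions proves (a).

(b) For large $t$, a positive subanalytic function is comparable to a rational power of $t$. By induction, every expression in such functions is comparable to a monomial in $t,\log t,\log_2t,\dots$ with rational exponents. Applying $\ell$ to such a monomial gives a function comparable to $1$ or to a single $\log_jt$. A proper term therefore has nonnegative exponents on all iterated logarithms. Any two monomials are eventually ordered, so taking maxima and minima preserves this property. ∎

### C.4 Proof of Lemma 4

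Fix $i$ and write $m(r)=m_i(z,r)$. Apply Proposition 8, in the variable $r$, to the log-tame function $m_i$. We obtain a bounded number of breakpoints, subanalytic in $z$. On each interval between them, either $m=0$ or $m$ is comparable to an expression in $|r-\theta(z)|$ and functions of $z$. The point $\theta(z)$ lies outside that interval.

Raise every breakpoint below $t^{-1/2}$ to $t^{-1/2}$. Allowing repetitions, list the resulting points as $t^{-1/2}=b_0\le b_1\le\dots\le b_Q$, and put $b_{Q+1}=\infty$.

If $2b_j\le r\le b_{j+1}/2$, then
$$\frac12\le\frac{|r-\theta|}{|2b_j-\theta|}\le\frac r{b_j}.$$
By (1), this gives $m(r)\lesssim(r/b_j)^Nm(2b_j)$. Every other $r\ge b_0$ is within a factor of two of some $b_j$, and then $m(r)\le m(2b_j)$ by monotonicity. Thus every $r\ge b_0$ has an index $j$ with $r\ge b_j/2$ and
$$m(r)\lesssim(1+r\sqrt t)^Nm(2b_j).$$
Consequently,
$$
\begin{aligned}
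g_i(z,t)&=\int_0^\infty m(r)\,2tr\,e^{-tr^2}dr\\
&\lesssim m(b_0)+\sum_jm(2b_j)\int_{b_j/2}^\infty(1+r\sqrt t)^N\,2tr\,e^{-tr^2}dr\\
&\lesssim\sum_jm(2b_j)\,e^{-tb_j^2/8}.
\end{aligned}
$$
Taking $r_{ij}=2b_j$ proves the lemma. ∎
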